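# GAUSSIAN APPROXIMATION OF NONPARAMETRIC FRONTIER ESTIMATORS WITH MANY INPUTS

Claude

*Autonomous unpublished manuscript*

Horváth, Horváth, and Zhou (2008, *Econometric Theory* 24, 1607–1627) obtained a uniform Gaussian approximation for quantile frontier estimators with a fixed number $p$ of inputs. We let $p$ grow with the sample size $n$. We consider central quantiles, input levels whose probability stays away from zero, and uniformly smooth conditional quantile functions. The approximation then holds under arbitrary dependence between the inputs if $p=o((\log n)^3/(\log\log n)^4)$. For continuous inputs whose conditional and marginal tail probabilities are comparable, we prove that the threshold for its existence is $(\log p)^2\sim\frac12\log n\log\log n$.

## 1. INTRODUCTION

A firm turns a vector $\mathbf X$ of $p$ inputs into a scalar output $Y$. With inequalities between vectors understood coordinatewise, put

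$$F(y,\mathbf x)=P(Y\le y,\mathbf X\le\mathbf x),\qquad F^*(\mathbf x)=P(\mathbf X\le \mathbf x),\qquad F_{\mathbf x}(y)=F(y,\mathbf x)/F^*(\mathbf x).$$

The frontier of order $t$ of Aragon, Daouia, and Thomas-Agnan (2005) is $Q_{\mathbf x}(t)=\inf\{y:F_{\mathbf x}(y)\ge t\}$. Given independent copies $(Y_i,\mathbf X_i)$, $1\le i\le n$, of $(Y,\mathbf X)$, let $F_n,F_n^*,F_{n,\mathbf x},Q_{n,\mathbf x}$ be the empirical versions of these functions, and let

$$R_{n,\mathbf x}(t)=n^{1/2}(Q_{n,\mathbf x}(t)-Q_{\mathbf x}(t)),\qquad \alpha_n(y,\mathbf x)=n^{1/2}(F_n(y,\mathbf x)-F(y,\mathbf x)).$$

Daouia (2005) studied $R_{n,\mathbf x}$ at a given $\mathbf x$. Theorem 1.2 of Horváth, Horváth, and Zhou (2008) approximates it by a Gaussian process uniformly in $\mathbf x$ and $t$; see also Daouia, Florens, and Simar (2008). The normalization $n^{1/2}$ is free of $p$, which makes these estimators attractive when there are many inputs. The theorems, however, keep $p$ fixed.

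Horváth et al. (2008) rely on the coupling of $\alpha_n$ by Philipp and Pinzur (1980). Other couplings for multivariate empirical processes are given by Borisov (1982), Rio (1994), Berthet and Mason (2006), and Cattaneo and Yu (2025); see Cattaneo, Masini, and Underwood (2026) for a recent comparison. For distribution functions, their errors are powers of $n$ whose exponents shrink like $1/p$. Dedecker, Merlevède, and Rio (2014) obtained an exponent free of $p$, at the price of a power of $\log n$ that grows with $p$. Even if the constants are ignored, none of these bounds tends to zero when $p\ge\log n$. We know of no earlier uniform coupling for general distributions in that range.

From now on $p$, the distribution of $(Y,\mathbf X)$, and the set $C\subseteq(-\infty,\infty]^p$ of input levels may depend on $n$. A coordinate $x_j=\infty$ leaves input $j$ unrestricted. We fix $0<\delta<1$, $0<\epsilon<\frac12$, and a nondecreasing function $\omega$ with $\omega(0+)=0$. We assume that

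$$\inf_{\mathbf x\in C}F^*(\mathbf x)\ge\delta\tag{1.1}$$

and that, for all $\mathbf x\in C$, $Q_{\mathbf x}$ has a positive derivative on $[\epsilon/2,1-\epsilon/2]$ satisfying there

$$|Q'_{\mathbf x}(s)/Q'_{\mathbf x}(t)-1|\le\omega(|s-t|).\tag{1.2}$$

Horváth et al. (2008) state continuity of the conditional density for each $\mathbf x$ separately. The last step of their proof uses it uniformly in $\mathbf x$, and (1.2) makes this explicit.

Let $\Gamma$ be the centered Gaussian process with the covariance of $\alpha_n$, and set

$$L_{\mathbf x}(t)=\frac{t\,\Gamma(\infty,\mathbf x)-\Gamma(Q_{\mathbf x}(t),\mathbf x)}{F^*(\mathbf x)}.$$

The Gaussian process in their Theorem 1.2 is $Q'_{\mathbf x}(t)L_{\mathbf x}(t)$. For a copy $L_n$ of $L$, defined together with the sample on a possibly enlarged probability space, we write

$$\Delta_n=\sup_{\mathbf x\in C}\ \sup_{\epsilon\le t\le1-\epsilon}\left|\frac{R_{n,\mathbf x}(t)}{Q'_{\mathbf x}(t)}-L_{n,\mathbf x}(t)\right|.$$

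Outer probability is used where necessary. Our growth condition is

$$p=o\big((\log n)^3/(\log\log n)^4\big).\tag{1.3}$$

It is equivalent to $\ell_n/\log\log n\to\infty$, where

$$\ell_n=\min\left\{\log n,\ \frac{(\log n)^{3/2}}{p^{1/2}\log\log n}\right\}.$$

**THEOREM 1.1.** *If (1.1)–(1.3) hold, then $L_n$ can be defined so that, with an absolute constant $c>0$,*

$$\Delta_n=O_P\big(\exp(-c\ell_n)+p^{1/2}\omega(n^{-1/3})\big).$$

**COROLLARY 1.1.** *Suppose in addition that $p^{1/2}\omega(n^{-1/3})\to0$ and that $Q'_{\mathbf x}(t)$ is bounded uniformly in $n$, $\mathbf x\in C$, and $\epsilon\le t\le 1-\epsilon$. Then*

$$\sup_{\mathbf x\in C}\ \sup_{\epsilon\le t\le1-\epsilon}|R_{n,\mathbf x}(t)-Q'_{\mathbf x}(t)L_{n,\mathbf x}(t)|=o_P(1).$$

This is the conclusion of Theorem 1.2 of Horváth et al. (2008), now for all $p$ satisfying (1.3). The condition on $\omega$ is automatic if $p$ is fixed or if $\omega(h)=O(h^\beta)$ for some $\beta>0$. The inputs may have atoms and any dependence structure. Theorem 1.1 follows from a result that has no distributional assumption at all.

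**THEOREM 1.2.** *If (1.3) holds, then copies $\Gamma_n$ of $\Gamma$ can be defined so that, with an absolute constant $c>0$,*

$$\sup_{y,\mathbf x}|\alpha_n(y,\mathbf x)-\Gamma_n(y,\mathbf x)|=O_P(\exp(-c\ell_n)).$$

The main step is a mean square approximation of orthant indicators whose complexity is exponential in roughly $p^{1/3}$ rather than in $p$. It builds on ideas from theoretical computer science. Babai, Frankl, and Simon (1986) used sample points to discard coordinates in the set disjointness problem. Bottesch, Gavinsky, and Klauck (2015, Sect. 4.1) combined this with quantum search and reached the exponent $1/3$. Their further protocol with exponent $1/4$ costs a power of the inverse error, which is too much for our purpose. The exponent $1/3$ also appears in the learning algorithms of Diakonikolas, Kane, and Ren (2025) and Chen, Patel, and Servedio (2025). These papers concern binary coordinates and do not consider Gaussian approximation.

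Section 2 gives matching upper and lower bounds under a condition on the dependence. Sections 3 and 4 contain the proofs.

## 2. SHARP BOUNDS ON THE NUMBER OF INPUTS

Let $\mathbf X=(X_1,\dots,X_p)$. We assume that each $X_j$ has a continuous distribution function and that, for a fixed $\Lambda\ge1$ and all $j$ and $y$,

$$\Lambda^{-1}P(X_j>y)\le P(X_j>y\mid X_1,\dots,X_{j-1})\le\Lambda P(X_j>y)\quad\text{a.s.}\tag{2.1}$$

This covers Markov chains whose successive copula densities lie in $[\Lambda^{-1},\Lambda]$. It also covers inputs that are independent given a latent factor $W$, if $P(X_j>y\mid W)$ obeys the same bounds. Hence all pairs of inputs may have correlations bounded away from zero. We also assume that

$$C=\{\mathbf x:F^*(\mathbf x)\ge\delta\},\quad\text{and (1.2) holds with }\omega(h)=O(h^\beta)\text{ for some }\beta>0.\tag{2.2}$$

Nothing else is required of the output. Let $\bar p=\bar p_n$ be a sequence with

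$$\log \bar p/\log\log n\to\infty\quad\text{and}\quad\rho:=\log n/\log\bar p\to\infty.\tag{2.3}$$

**THEOREM 2.1.** *Assume (2.1)–(2.3), and let $0<\theta<1$.*

*(i) If $p\le\bar p$, then $L_n$ can be defined so that $\Delta_n=O_P\big(\bar p^{1/2+\theta}\rho^{-(1-\theta)\rho/2}\big)$.*

*(ii) If $p\ge\bar p$, then for every construction of $L_n$,*

$$P\big(\Delta_n\ge\bar p^{1/2-\theta}\rho^{-(1+\theta)\rho/2}\big)\to1.$$

When $p=\bar p$, the best possible error is therefore $p^{1/2+o(1)}\rho^{-(1/2+o(1))\rho}$, for every model satisfying these conditions.

**COROLLARY 2.1.** *Assume (2.1) and (2.2), and let $a_n=(\log p)^2/(\log n\log\log n)$. If $\limsup a_n<\frac12$, then $\Delta_n=o_P(1)$ for a suitable $L_n$. If $\liminf a_n>\frac12$, then $\Delta_n\to\infty$ in probability for every $L_n$.*

Without (2.1), the approximation can fail sooner.

**THEOREM 2.2.** *If $\liminf(\log p)^2/\log n>\log4$, then there are models with bounded, continuously distributed inputs that satisfy (2.2) and for which $\Delta_n\to\infty$ in probability for every $L_n$.*

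**Remark 2.1.** We do not determine the threshold under arbitrary dependence. Theorems 1.1 and 2.2 place it between $(\log n)^{3-o(1)}$ and $\exp((1+o(1))(\log4\cdot\log n)^{1/2})$. The lower bounds concern the approximation of the whole process. Approximating only the law of its supremum is a different problem (see Chernozhukov, Chetverikov, and Kato, 2014).

## 3. PROOFS OF THEOREMS 1.1 AND 1.2

Throughout this section $\log p=o(\log n)$ and $n$ is large. The letter $c$ denotes constants that may change from line to line.

By the randomized quantile transformation, the coordinates of $(Y,\mathbf X)$ are the marginal quantile functions evaluated at the coordinates of a vector $Z=(Z_0,U)$ with uniform marginals on $(0,1)$. The processes $\alpha_n$ and $\Gamma$ arise from those of $Z$ by substituting the marginal distribution functions in the argument. In Lemmas 3.1–3.3 we therefore index them by $z=(z_0,x)\in[0,1]^{p+1}$. Let

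$$\nu=\lceil\log_2n\rceil,\qquad\mathcal G=\{i2^{-\nu}:0\le i\le2^\nu\},\qquad H=(p+1)\log n.$$

Then $\log|\mathcal G^{p+1}|\le cH$ and $H=n^{o(1)}$. We write $z^-$ and $z^+$ for $z$ rounded down and up to the grid, and $\mu(z,z')=P(I\{Z\le z\}\ne I\{Z\le z'\})$.

**LEMMA 3.1.** *We have $\sup_z|\alpha_n(z)|=O_P(p^{1/2})$ and $\sup_z|\Gamma(z)-\Gamma(z^+)|=O_P(Hn^{-1/2})$. With probability tending to one,*

$$|\alpha_n(z)-\alpha_n(z')|\le c\{(H\mu(z,z'))^{1/2}+Hn^{-1/2}\}\quad\text{for all }z,z'.\tag{3.1}$$

**Proof.** Orthants have Vapnik–Chervonenkis dimension $p+1$, so the first claim is the standard maximal inequality (van der Vaart and Wellner, 1996, Thms. 2.6.4 and 2.14.1).

Since $\mu(z,z')\le\sum_j|z_j-z_j'|$, we have $\mu(z^-,z^+)\le(p+1)/n$, and the cube is covered by $(2(p+1)/h^2)^{p+1}$ balls of $\mu^{1/2}$-radius $h\le1$. Dudley's entropy bound gives the second claim and a continuous version of $\Gamma$.

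For grid points, (3.1) follows from Bernstein's inequality and a union bound. It extends to all points because, by monotonicity,

$$|\alpha_n(z)-\alpha_n(z^+)|\le|\alpha_n(z^+)-\alpha_n(z^-)|+n^{1/2}\mu(z^-,z^+).\qquad■$$

We call a set $\mathcal T\subseteq\mathcal G^{p+1}$ *$(\eta,\gamma)$-factorable* if there are vectors $a(Z)$ and $b(z)$, in a finite-dimensional Euclidean space, such that for all $z\in\mathcal T$

$$E|a(Z)|^2\le\gamma^2,\qquad|b(z)|\le1,\qquad E\big(I\{Z\le z\}-\langle a(Z),b(z)\rangle\big)^2\le\eta^2.$$

The next proof uses two published inequalities.

(A) (Zhai, 2018, Thm. 1.1.) Take $k$ independent, identically distributed, centered vectors in $R^d$ with norm at most $b$. Their sum divided by $k^{1/2}$ can be coupled with a centered normal vector of the same covariance, with root mean square Euclidean error at most $5d^{1/2}b(1+\log k)k^{-1/2}$.

(B) (Chernozhukov, Chetverikov, and Kato, 2015, Lem. 8.) For independent centered vectors $V_i\in R^d$, $d\ge2$,

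$$E\max_j\Big|\sum_iV_{ij}\Big|\le c\Big\{\Big(\log d\,\max_j\sum_iEV_{ij}^2\Big)^{1/2}+\big(E\max_{i,j}V_{ij}^2\big)^{1/2}\log d\Big\}.$$

**LEMMA 3.2.** *Fix $0<\theta<\frac12$. If $\mathcal T$ is $(\eta,n^{1/2-\theta})$-factorable, then a copy $\Gamma_n$ of $\Gamma$ can be defined so that*

$$\sup_{z:\,z^+\in\mathcal T}|\alpha_n(z)-\Gamma_n(z)|=O_P(H^{1/2}\eta+n^{-\theta/5}).$$

**Proof.** Put $\gamma=n^{1/2-\theta}$ and $m=\lfloor n^\theta\rfloor$. Let $k\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$, and let $\alpha_k$ be the empirical process of $k$ copies of $Z$. We first find a coupling with

$$\max_{z\in\mathcal T}E(\alpha_k(z)-\Gamma(z))^2\le2\sigma^2,\qquad\sigma=c(\eta+n^{-\theta/4}\log n).\tag{3.2}$$

Let $\pi$ be a probability vector on $\mathcal T$, and let $\xi=(\pi_z^{1/2}I\{Z\le z\})_{z\in\mathcal T}$. Then $|\xi|\le1$. The matrix $B$ with rows $\pi_z^{1/2}b(z)$ has Hilbert–Schmidt norm at most one, and $E|\xi-Ba(Z)|^2\le\eta^2$. The singular values $s_1\ge s_2\ge\cdots$ of $B(Eaa^\top)^{1/2}$ have sum at most $\gamma$, so $\sum_{i>d}s_i^2\le\gamma^2/d$. If $\Pi$ is the projection on the first $d$ left singular vectors, then

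$$E|(I-\Pi)\xi|^2\le2\eta^2+2\gamma^2/d.$$

Couple the normalized sum of $k$ copies of $\Pi(\xi-E\xi)$ with its normal counterpart by (A), and extend this to a coupling of $\alpha_k$ and $\Gamma$ on $\mathcal T$ in any way. We get

$$\sum_z\pi_zE(\alpha_k(z)-\Gamma(z))^2\le100d(1+\log k)^2/k+8\eta^2+8\gamma^2/d.$$

With $d=\lceil\gamma k^{1/2}\rceil$, the right side is at most $\sigma^2$.

Couplings can be mixed, so the vectors $(E(\alpha_k(z)-\Gamma(z))^2)_{z\in\mathcal T}$ form a convex set. If this set missed $\{v:\max_z v_z<2\sigma^2\}$, a separating hyperplane would give a probability vector $\pi$ that contradicts the preceding bound. This proves (3.2).

Now split the sample into $m$ blocks of sizes $k_i\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$. Apply (3.2) independently to the blocks, and let $D_i$ be the error in block $i$. Adding the blocks with weights $(k_i/n)^{1/2}$ gives a coupling of $\alpha_n$ and $\Gamma$ on $\mathcal T$ with error $\sum_i(k_i/n)^{1/2}D_i$.

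Each $D_i(z)$ is the difference of two centered sub-Gaussian variables with bounded parameters. Hence $E\max_{i,z}D_i(z)^2\le cH$. By (B), the expected maximal error is at most

$$c(\sigma H^{1/2}+H^{3/2}m^{-1/2})=O(H^{1/2}\eta+n^{-\theta/5}).$$

Regular conditional distributions allow us to realize this coupling with the given sample and a continuous $\Gamma_n$ on the whole cube. Lemma 3.1 extends the bound from $z^+$ to $z$. ■

For a function $g$ of two arguments, let $\|g\|_*$ be the infimum of $\sup|a|\cdot\sup|b|$ over finite-dimensional representations $g(u,x)=\langle a(u),b(x)\rangle$. Direct sums and tensor products show that this factorization norm is subadditive and submultiplicative.

A *dyadic interval* is an interval $(i2^{-l},(i+1)2^{-l}]\subseteq(0,1]$ with $0\le l\le\nu$. Every point lies in at most $\nu+1$ dyadic intervals. For $x\in\mathcal G$, each of $(0,x]$ and $(x,1]$ is a disjoint union of at most $\nu+1$ of them. Consequently, for scalars $u\in(0,1]$ and $x\in\mathcal G$,

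$$\|I\{u\le x\}\|_*\le\nu+1,\qquad\|I\{u>x\}\|_*\le\nu+1.\tag{3.3}$$

We need two more results.

(C) (Jiang, Munagala, and Wang, 2020; see also Charikar, Lassota, Ramakrishnan, Vetta, and Wang, 2024, Thm. 2.) Suppose that $p$ voters strictly rank a finite set of candidates, and let $k\ge1$. There is a committee of at most $k$ candidates such that no candidate is ranked above all its members by more than $16p/k$ voters.

(D) (Buhrman, Cleve, de Wolf, and Zalka, 1999; the polynomial form of their small-error search bound.) For an integer $s\ge1$ and $0<\eta\le\frac13$, there is a polynomial $\psi$ of degree $D\le\min\{s,c(s\log(1/\eta))^{1/2}\}$ with $|\psi(0)-1|\le\eta$ and $|\psi(i)|\le\eta$ for $i=1,\dots,s$.

**LEMMA 3.3.** *For every distribution of $Z$, every integer $1\le s\le p$, and $0<\eta\le\frac13$, the set $\mathcal G^{p+1}$ is $(2\eta,\gamma)$-factorable with*

$$\log\gamma\le c\Big\{\frac ps\log\frac H\eta+\Big(s\log\frac1\eta\Big)^{1/2}\log H\Big\},$$

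*where $c$ is an absolute constant.*

**Proof.** Let $N(u,x)=\#\{j\le p:u_j>x_j\}$. For $x,v\in\mathcal G^p$ define

$$B(x,v)=\{u:\ u\le x,\ N(u,v)>s\}.$$

Take $M=\lceil cH/\eta^2\rceil$ independent copies of $U$. The probability that they all miss some $B(x,v)$ of probability greater than $\eta^2$ is at most $|\mathcal G|^{2p}\exp(-M\eta^2)<1$. Hence there is a set $\mathcal N$ of at most $M$ points that meets every such $B(x,v)$. Rounding up does not affect membership in $B(x,v)$, so we may take $\mathcal N\subseteq\mathcal G^p$.

Fix $x\in\mathcal G^p$. Regard the points $u\in\mathcal N$ with $u\le x$ as candidates and the coordinates as voters. Voter $j$ ranks the candidates by $u_j$, with ties broken arbitrarily. Apply (C) with $k=\lceil16p/s\rceil$, and let $v(x)$ be the coordinatewise maximum of the committee. If there are no candidates, let $v(x)=0$.

Then $v(x)\le x$, and $N(u,v(x))\le s$ for every candidate $u$. Thus $B(x,v(x))$ misses $\mathcal N$, and

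$$P(U\in B(x,v(x)))\le\eta^2.\tag{3.4}$$

The function $x\mapsto v(x)$ takes at most $(M+1)^k$ values.

With $\psi$ from (D), put

$$g(u,x)=I\{N(u,v(x))\le s\}\,\psi(N(u,x)).$$

If $N(u,v(x))\le s$, then $N(u,x)\le s$, and so $|g(u,x)-I\{u\le x\}|\le\eta$. Otherwise this difference equals $I\{u\in B(x,v(x))\}$. By (3.4),

$$E(g(U,x)-I\{U\le x\})^2\le2\eta^2.$$

It remains to bound $\|g\|_*$. The first factor of $g$ is $\sum_vI\{N(u,v)\le s\}I\{v(x)=v\}$, so its norm is at most $(M+1)^k$. For the second factor, Newton's interpolation formula gives

$$\psi(N(u,x))=\sum_{i=0}^D\psi_i\binom{N(u,x)}i=\sum_{i=0}^D\psi_i\sum_{|J|=i}\prod_{j\in J}I\{u_j>x_j\}.$$

Here $\psi_i$ is the $i$th forward difference of $\psi$ at zero, and $|\psi_i|\le2^{i+1}$ because $D\le s$. By (3.3), this factor has norm at most $4(2p(\nu+1))^D$.

Multiplying $g$ by $I\{Z_0\le z_0\}$ does not increase the error and multiplies the norm by at most $\nu+1$. The lemma follows on taking logarithms. ■

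**Proof of Theorem 1.2.** For a small absolute constant $c_0>0$, choose

$$\eta=\exp(-c_0\ell_n),\qquad s=\lceil p\ell_n/\log n\rceil\le p.$$

By (1.3), $\log H\le4\log\log n=o(\ell_n)$. Hence $(p/s)\log(H/\eta)\le2c_0\log n$, and

$$(s\log(1/\eta))^{1/2}\log H\le4c_0^{1/2}\big\{\ell_n(p/\log n)^{1/2}+\ell_n^{1/2}\big\}\log\log n\le8c_0^{1/2}\log n.$$

If $c_0$ is small enough, Lemma 3.3 gives $\gamma\le n^{1/4}$. Lemma 3.2 with $\theta=\frac14$ now yields the error

$$O_P(H^{1/2}\eta+n^{-1/20})=O_P(\exp(-c\ell_n)).\qquad■$$

We return to the original coordinates and define

$$A_{n,\mathbf x}(t)=\frac{t\,\alpha_n(\infty,\mathbf x)-\alpha_n(Q_{\mathbf x}(t),\mathbf x)}{F^*(\mathbf x)}.$$

**LEMMA 3.4.** *If (1.1) and (1.2) hold and $\log p=o(\log n)$, then*

$$\sup_{\mathbf x\in C}\ \sup_{\epsilon\le t\le1-\epsilon}\left|\frac{R_{n,\mathbf x}(t)}{Q'_{\mathbf x}(t)}-A_{n,\mathbf x}(t)\right|=O_P\big(n^{-1/5}+p^{1/2}\omega(n^{-1/3})\big).$$

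**Proof.** Since $Q_{\mathbf x}$ is strictly increasing, $F_{\mathbf x}(Q_{\mathbf x}(s))=s$ for $\epsilon/2<s<1-\epsilon/2$. Therefore

$$n^{1/2}(F_{n,\mathbf x}(Q_{\mathbf x}(s))-s)=-A_{n,\mathbf x}(s)F^*(\mathbf x)/F_n^*(\mathbf x).$$

We work on the event where (3.1) holds and $\sup|\alpha_n|\le H^{1/2}$. Its probability tends to one. On this event $|A_{n,\mathbf x}|\le2H^{1/2}/\delta$ and $|F^*/F_n^*-1|\le c(H/n)^{1/2}$ on $C$.

Let $h=(3/\delta)(H/n)^{1/2}$. The orthants with corners $(Q_{\mathbf x}(s),\mathbf x)$ and $(Q_{\mathbf x}(t),\mathbf x)$ differ by a set of probability at most $|s-t|$. So for $|s-t|\le h$, (3.1) gives

$$\big|n^{1/2}(F_{n,\mathbf x}(Q_{\mathbf x}(s))-s)+A_{n,\mathbf x}(t)\big|\le cH^{3/4}n^{-1/4}<n^{-1/5}.$$

Apply this at $s_\pm=t+n^{-1/2}(A_{n,\mathbf x}(t)\pm n^{-1/5})$. We obtain $F_{n,\mathbf x}(Q_{\mathbf x}(s_-))<t<F_{n,\mathbf x}(Q_{\mathbf x}(s_+))$, and hence

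$$Q_{\mathbf x}(s_-)<Q_{n,\mathbf x}(t)\le Q_{\mathbf x}(s_+).$$

By the mean value theorem and (1.2), the absolute value in the lemma is at most $n^{-1/5}+(|A_{n,\mathbf x}(t)|+n^{-1/5})\omega(h)$. Finally, $h\le n^{-1/3}$ and $\sup|A_{n,\mathbf x}(t)|=O_P(p^{1/2})$. ■

**Proof of Theorem 1.1.** Define $L_n$ from the process $\Gamma_n$ of Theorem 1.2. By (1.1),

$$|A_{n,\mathbf x}(t)-L_{n,\mathbf x}(t)|\le(2/\delta)\sup_y|\alpha_n(y,\mathbf x)-\Gamma_n(y,\mathbf x)|.\tag{3.5}$$

The theorem now follows from Lemma 3.4. Corollary 1.1 is immediate. ■

## 4. PROOFS OF THEOREMS 2.1 AND 2.2

For the upper bound we replace Lemma 3.3 by a truncated inclusion–exclusion formula. Low-degree approximations of this kind are known for binary product distributions (see Feldman and Kothari, 2015). Let $\lambda=\Lambda^2\log(1/\delta)$.

**LEMMA 4.1.** *Under (2.1), for every integer $k\ge1$, the set $\mathcal T=\{(z_0,x)\in\mathcal G^{p+1}:P(U\le x)\ge\delta\}$ is $(\eta,\gamma)$-factorable with*

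$$\eta^2=e^\lambda(2\lambda)^k/k!,\qquad\gamma^2=e^\lambda(\nu+1)^2(\Lambda p(\nu+1)^3)^k.$$

**Proof.** The marginals are continuous, so (2.1) also holds for $U$. Put $w_j=1-x_j$. Successive conditioning gives $\delta\le P(U\le x)\le\prod_j(1-w_j/\Lambda)$, and so $\sum_jw_j\le\Lambda\log(1/\delta)$. In the same way, $N=N(U,x)$ satisfies

$$E\binom Ni\le\sum_{|J|=i}\prod_{j\in J}\Lambda w_j\le\lambda^i/i!.$$

By the Bonferroni inequalities,

$$g=\sum_{i<k}(-1)^i\binom Ni=\sum_{|J|<k}(-1)^{|J|}\prod_{j\in J}I\{U_j>x_j\}$$

differs from $I\{U\le x\}$ by at most $\binom Nk$. Classifying pairs of $k$-element sets by their union, we get

$$E\binom Nk^2=\sum_{i=0}^k\binom{k+i}k\binom kiE\binom N{k+i}\le\frac{\lambda^k}{k!}\sum_{i=0}^k\binom ki\frac{\lambda^i}{i!}\le\eta^2.$$

For a dyadic interval $\mathcal I$, let $e(\mathcal I)=1-\inf\mathcal I$. Define $a_0(u)$ to have coordinates $I\{u\in\mathcal I\}e(\mathcal I)^{-1/2}$. Define $b_0(x_j)$ to have coordinate $e(\mathcal I)^{1/2}$ if $\mathcal I$ occurs in the decomposition of $(x_j,1]$, and zero otherwise. Then

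$$\langle a_0(u),b_0(x_j)\rangle=I\{u>x_j\},\qquad|b_0(x_j)|^2\le(\nu+1)w_j,$$

$$|a_0(u)|^2\le\phi(u):=(\nu+1)\min\{(1-u)^{-1},2^\nu\}.$$

The function $\phi$ is nonnegative and nondecreasing. Hence (2.1) implies

$$E(\phi(U_j)\mid U_1,\dots,U_{j-1})\le\Lambda E\phi(U_j)\le\Lambda(\nu+1)^2.$$

Thus $g=\langle a,b\rangle$, where

$$a=\bigoplus_{|J|<k}(-1)^{|J|}\bigotimes_{j\in J}a_0(U_j),\qquad b=\bigoplus_{|J|<k}\bigotimes_{j\in J}b_0(x_j).$$

These vectors satisfy

$$E|a|^2\le(\Lambda p(\nu+1)^2)^k,\qquad|b|^2\le\sum_{i<k}\frac{((\nu+1)\lambda)^i}{i!}\le e^\lambda(\nu+1)^k.$$

Multiply by $I\{Z_0\le z_0\}$, use (3.3), and rescale $a$ and $b$. ■

**Proof of Theorem 2.1(i).** Take $k=\lceil(1-\theta/2)\rho\rceil$ in Lemma 4.1. By (2.3) and Stirling's formula, $\gamma\le n^{1/2-\theta/8}$ and $\eta\le\rho^{-(1-\theta)\rho/2}$ for large $n$. Also $H^{1/2}\le\bar p^{1/2+\theta}$. Lemma 3.2, (3.5), and Lemma 3.4 give the asserted bound, plus a negative power of $n$. That power is negligible because $\rho\log\rho=o(\log n)$. ■

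For the lower bound we compare the number of values that the linearized process can take with a Gaussian small ball probability. Lower bounds for empirical process couplings in fixed dimension go back to Beck (1985).

We repeatedly use the inequality of Anderson (1955): if $G$ is a centered Gaussian vector and $V$ is independent of $G$, then $P(|G+V|_\infty\le h)\le P(|G|_\infty\le h)$.

**LEMMA 4.2.** *Let $g_1,\dots,g_m$ be independent standard normal variables. If $m$ exceeds an absolute constant and $B\subseteq\{0,1\}^m$ has at least $2^m/4$ elements, then*

$$P\Big(\max_{u\in B}\sum_iu_ig_i\le m/4\Big)\le\tfrac12.$$

**Proof.** The point $(I\{g_i>0\})_{i\le m}$ is uniform on the cube. By the bounded differences inequality, its Hamming distance from $B$ is at most $m^{3/4}$ with probability tending to one, uniformly in $B$. On that event the maximum is at least

$$\sum_i\max(g_i,0)-m^{3/8}\Big(\sum_ig_i^2\Big)^{1/2}=m\big((2\pi)^{-1/2}+o_P(1)\big).$$

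Since $(2\pi)^{-1/2}>\frac14$, the lemma follows. ■

Consider $r\ge3$ disjoint groups of $q$ indices each. A *transversal* is a set $J$ that contains one index from each group. For a vector $s$ we write $s_J=\prod_{j\in J}s_j$.

**LEMMA 4.3.** *Let $\mathcal J$ contain at least half of the transversals, and let $B$ contain at least half of $\{0,1\}^{rq}$. Put $S(s)=\sum_{J\in\mathcal J}\zeta_Js_J$, where the $\zeta_J$ are independent standard normal variables. If $q\ge16r$ and $q$ exceeds an absolute constant, then*

$$P\Big(\max_{s\in B}|S(s)|\le\sigma q/32\Big)\le2^{-q^{r-2}},\qquad\sigma=2^{1-r}(q^{r-1}/8)^{1/2}.$$

**Proof.** Write $s=(u,w)$, where $u$ corresponds to the first group. Call $w$ *good* if $B_w=\{u:(u,w)\in B\}$ has at least $2^q/4$ elements. At least one third of all $w$ are good.

For $i$ in the first group, let $\mathcal J_i=\{J\setminus\{i\}:i\in J\in\mathcal J\}$ and $t_i(w)=(w_{J'})_{J'\in\mathcal J_i}$. Then

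$$S(u,w)=\sum_iu_i\langle\zeta^{(i)},t_i(w)\rangle,$$

where the $\zeta^{(i)}$ are independent standard normal vectors in $R^{\mathcal J_i}$.

Let $V_i^0$ be spanned by the restrictions to $\mathcal J_i$ of those arrays with $r-1$ indices that do not depend on at least one of their indices. Its dimension is at most $(r-1)q^{r-2}$. With $\xi_j=2w_j-1$, expanding the products shows that

$$t_i(w)-2^{1-r}t_i(\xi)\in V_i^0.\tag{4.1}$$

We choose good nonrandom vectors $w^1,\dots,w^K$, $K=q^{r-2}$, one at a time. Suppose that $k<K$ of them have been chosen. Let $V_i^k$ be spanned by $V_i^0$ and $t_i(w^1),\dots,t_i(w^k)$, so that $\dim V_i^k\le rq^{r-2}$. Let $\Pi_i$ be the projection on $V_i^k$.

When $w$ is uniformly distributed, the entries of $t_i(\xi)$ are orthonormal random variables. Hence $E\sum_i|\Pi_it_i(\xi)|^2\le rq^{r-1}$. By Markov's inequality, there is a good $w=w^{k+1}$ for which this sum is at most $4rq^{r-1}\le q^r/4$.

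For this $w$, let $d_i$ be the distance of $t_i(\xi)$ from $V_i^k$. Since $|t_i(\xi)|^2=|\mathcal J_i|\le q^{r-1}$, we have $d_i^2\le q^{r-1}$ and $\sum_id_i^2\ge|\mathcal J|-q^r/4\ge q^r/4$. Therefore the set $\mathcal K=\{i:d_i^2\ge q^{r-1}/8\}$ has at least $q/8$ elements.

Condition on all the vectors $\Pi_i\zeta^{(i)}$. This fixes $S(\cdot,w^l)$ for $l\le k$. By (4.1), the variables $\langle\zeta^{(i)},t_i(w^{k+1})\rangle$ are conditionally independent and normal, with standard deviations $2^{1-r}d_i$. These are at least $\sigma$ for $i\in\mathcal K$. Anderson's inequality bounds the conditional probability of $\{\max_{u\in B_w}|S(u,w)|\le\sigma q/32\}$ by

$$P\Big(\max_{u\in B_w}\Big|\sum_{i\in\mathcal K}u_ig_i\Big|\le|\mathcal K|/4\Big).$$

This is at most $\frac12$ by Lemma 4.2, applied to the projection of $B_w$ on the coordinates in $\mathcal K$. Multiplying these $K$ conditional bounds completes the proof. ■

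Now arrange the first $rq$ inputs in $r$ groups of size $q$, and choose thresholds $\tau_1,\dots,\tau_{rq}$. Let $E_J$ be the event that $\{j\le rq:X_j>\tau_j\}=J$. Let $C_0$ consist of the $2^{rq}$ vectors $\mathbf x$ with $x_j\in\{\tau_j,\infty\}$ for $j\le rq$ and $x_j=\infty$ for $j>rq$.

**LEMMA 4.4.** *Assume (2.2) and $C_0\subseteq C$, and suppose that $P(E_J)\ge\kappa>0$ for all transversals $J$. Suppose also that $r\ge3$, $q/r\to\infty$, $\log(rq)=o(\log n)$, and $q^{r-2}\ge4rqn$. Then there is a $c>0$ such that, for every construction of $L_n$,*

$$P(\Delta_n\ge h-n^{-c})\to1,\qquad h=2^{-r-7}\kappa^{1/2}q^{(r+1)/2}.$$

**Proof.** For $\mathbf x\in C_0$, let

$$g_{\mathbf x}=I\{\mathbf X\le\mathbf x\}\big(\tfrac12-I\{Y\le Q_{\mathbf x}(\tfrac12)\}\big).$$

These variables are centered. Hence $F^*(\mathbf x)L_{\mathbf x}(\frac12)$, $\mathbf x\in C_0$, has the same joint distribution as $W(g_{\mathbf x})$, where $W$ is the isonormal Gaussian process on $L^2(P)$. Identify $\mathbf x$ with the vector $s_j=I\{x_j=\infty\}$, $j\le rq$. On $E_J$ we have $I\{\mathbf X\le\mathbf x\}=s_J$.

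Let $m_J$ be a median of $Y$ given $E_J$, and let $y_0$ be a median of the numbers $m_J$. There are two cases.

- If $Q_{\mathbf x}(\frac12)\ge y_0$ for at least half of the points of $C_0$, let $B$ be the set of those points. Put $\mathcal J=\{J:m_J\le y_0\}$ and $E_J'=E_J\cap\{Y\le y_0\}$.
- Otherwise let $B=\{\mathbf x\in C_0:Q_{\mathbf x}(\frac12)<y_0\}$. Put $\mathcal J=\{J:m_J\ge y_0\}$ and $E_J'=E_J\cap\{Y\ge y_0\}$.

In both cases $B$ and $\mathcal J$ satisfy the conditions of Lemma 4.3. The events $E_J'$, $J\in\mathcal J$, are disjoint and have probability at least $\kappa/2$. For $\mathbf x\in B$ we have $g_{\mathbf x}=\pm s_J/2$ on $E_J'$, with a sign that depends only on the case.

It follows that $(W(g_{\mathbf x}))_{\mathbf x\in B}$ is distributed as $((\kappa/8)^{1/2}S(s))_{s\in B}$ plus an independent Gaussian vector. Note that $h=(\kappa/8)^{1/2}\sigma q/32$ and $F^*\le1$. Anderson's inequality and Lemma 4.3 give, for every nonrandom vector $v$,

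$$P\Big(\max_{\mathbf x\in C_0}|L_{\mathbf x}(\tfrac12)-v_{\mathbf x}|\le h\Big)\le2^{-q^{r-2}}.$$

The vector $(g_{\mathbf x})_{\mathbf x\in C_0}$ is determined by the set of exceeded thresholds and by the position of $Y$ among the numbers $Q_{\mathbf x}(\frac12)$. So it takes at most $2^{rq}(2^{rq}+1)\le8^{rq}$ values, and $(A_{n,\mathbf x}(\frac12))_{\mathbf x\in C_0}$ takes at most $8^{rqn}$ values. A union bound over these values shows that, under any coupling,

$$P\Big(\max_{\mathbf x\in C_0}|A_{n,\mathbf x}(\tfrac12)-L_{n,\mathbf x}(\tfrac12)|\le h\Big)\le8^{rqn}2^{-q^{r-2}}\to0.$$

Finally, apply Lemma 3.4 to $C_0$ in the model that retains only the first $rq$ inputs. By (2.2), its error is $o_P(n^{-c})$ for some $c>0$. ■

**Proof of Theorem 2.1(ii).** Let $r=\lceil(1+\theta/2)\rho\rceil$ and $q=\lfloor\bar p/r\rfloor$. By (2.3), $q=\bar p^{1-o(1)}$ and $q^{r-2}=n^{1+\theta/2+o(1)}$. So the growth conditions of Lemma 4.4 hold.

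Choose $\tau_j$ with $P(X_j>\tau_j)=w:=(1-\delta)/(\Lambda rq)$. A union bound shows that $C_0\subseteq C$. By (2.1),

$$P(E_J)\ge(w/\Lambda)^r(1-\Lambda w)^{rq}\ge\delta(w/\Lambda)^r=:\kappa.$$

Therefore, for large $n$,

$$h=2^{-7}(\delta q)^{1/2}\Big(\frac{1-\delta}{4\Lambda^2r}\Big)^{r/2}\ge2\bar p^{1/2-\theta}\rho^{-(1+\theta)\rho/2}.$$

The right side is at least $n^{-o(1)}$, so Lemma 4.4 gives the result. ■

**Proof of Corollary 2.1.** Let $\log\bar p=(a\log n\log\log n)^{1/2}$ with $a>0$. Then (2.3) holds, and $\rho\log\rho\sim(\log\bar p)/(2a)$. The two bounds in Theorem 2.1 become

$$\bar p^{\,1/2+\theta-(1-\theta)/(4a)+o(1)}\qquad\text{and}\qquad\bar p^{\,1/2-\theta-(1+\theta)/(4a)+o(1)}.$$

For the first claim choose $\limsup a_n<a<\frac12$, and for the second choose $\frac12<a<\liminf a_n$. In each case take $\theta$ small. ■

**Proof of Theorem 2.2.** Choose $a$ and $\theta>0$ with $(1+\theta)\log4<a<\liminf(\log p)^2/\log n$. Let

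$$\log\bar p=(a\log n)^{1/2},\qquad r=\lceil(1+\theta)\log n/\log\bar p\rceil,\qquad q=\lfloor\bar p/r\rfloor.$$

As before, the growth conditions of Lemma 4.4 hold.

Let $J^*$ be empty with probability $\delta$, and a uniformly chosen transversal otherwise. Put $X_j=V_j+I\{j\in J^*\}$, where $Y,V_1,\dots,V_p$ are uniform on $(0,1)$ and independent of each other and of $J^*$. Then $Q_{\mathbf x}(t)=t$, so (2.2) holds.

With $\tau_j=1$ we have $C_0\subseteq C$, and we may take $\kappa=(1-\delta)q^{-r}$. Hence

$$h=2^{-r-7}((1-\delta)q)^{1/2}=\bar p^{\,(1-(1+\theta)(\log4)/a)/2+o(1)}\to\infty,$$

and Lemma 4.4 completes the proof. ■
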